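# Correlation Peaks on Linear Groups: A Polynomial Solution of the One Percent Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Group integration kernels and the generalized Hough transform both rest on the correlation of two patterns as a function of their relative pose. We determine how ambiguous this function can be for patterns made of discrete features. For any real or complex matrix group acting with amenable stabilizers, the poses with correlation at least $\alpha$ are covered by $(2/\alpha)^C$ cosets of solvable subgroups. The exponent depends only on the size of the matrices. This follows from a theorem valid over every field: the norm of a convolution operator on a linear group is polynomially equivalent to the largest mass that its measure gives to a coset of a virtually solvable subgroup. The theorem solves the one percent problem of Becker and Breuillard in all dimensions and characteristics, with a polynomial bound. We apply it to polynomial kernels, to 3D object detection and to growth in groups.

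**Keywords:** group integration, relative pose, Hough transform, linear groups, spectral gap, heights

## 1. Introduction

Reisert and Burkhardt (2007) construct equivariant matrix valued kernels by integrating $k(\mathbf y,g\mathbf x)\rho_g$ over a group, where $k$ is a scalar kernel and $\rho$ a unitary representation. For a dot-product kernel $k$, the patterns enter only through the correlation $g\mapsto\langle \mathbf y|g\mathbf x\rangle$. The same function counts the votes in the generalized Hough transform of Ballard (1981). Reisert and Burkhardt read their kernel as an estimate of relative pose, and describe how exact symmetry makes this estimate ambiguous. Non-compact groups and partial symmetry are left for future work. Both lead to a basic question. If two patterns need only agree in one percent of their features, how many essentially different poses can match them?

This is a question about convolution operators. A symmetric random walk has norm one exactly when its support generates an amenable group (Kesten, 1959). Becker and Breuillard (2025) proved a uniform version for linear groups: if the norm is close to one, most of the measure lies on one amenable coset. In their Section 1.5.7 they pose the *one percent problem*. Does a norm of at least $\varepsilon$ force mass $\delta_d(\varepsilon)>0$ on an amenable coset, uniformly over all fields and all probability measures on $GL_d$? Breuillard and Jacobé de Naurois (2026) established this property for free groups, working in $SL_2$ in characteristic zero. To our knowledge the general problem has remained open.

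We solve it with $\delta_d(\varepsilon)=(\varepsilon/2)^{C(d)}$. The main difficulty is that the patterns may be arbitrarily large compared with the set of poses. Arguments through approximate groups (Breuillard et al., 2011; Murphy, 2019) give bounds that depend on the size of the pattern. We follow Becker and Breuillard in using arithmetic heights and the height gap theorem of Breuillard (2011). The new step is to sort the poses into clusters of increasing arithmetic radius, and to play the tight clusters against the loose ones.

Section 2 states the main theorem. Section 3 proves two estimates about clusters. Section 4 combines them, first for irreducible groups and then in general. Section 5 gives applications, and Section 6 discusses what remains open.

## 2. Correlation Peaks

### 2.1 Preliminaries and Notation

All groups carry the discrete topology, so that group integrals are sums. If $\mathcal G$ acts on a set $\Omega$ of possible features, it acts on $\ell^2(\Omega)$ by $(g\mathbf x)(\omega)=\mathbf x(g^{-1}\omega)$. A *pattern* is a non-negative unit vector in $\ell^2(\Omega)$. Non-negativity is no restriction, because taking absolute values can only increase correlations. For $0<\alpha\le1$ the *peak set* of two patterns is
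$$P_\alpha(\mathbf x,\mathbf y)=\{g\in\mathcal G:\ \langle\mathbf y|g\mathbf x\rangle\ge\alpha\}.$$

For a probability measure $\mu$ on $\mathcal G$ we write $\mu\mathbf x=\sum_g\mu(g)\,g\mathbf x$. When $\Omega=\mathcal G$ this operator is called $\lambda(\mu)$. We put
$$\beta(\mu)=\sup\{\mu(gH):\ g\in\mathcal G,\ H\le\mathcal G\text{ virtually solvable}\}.$$

We use the following classical facts. For the first two see Wehrfritz (1973), and for the third Bekka et al. (2008, Appendices F and G).

**(F1)** (Jordan, Mal'cev, Platonov) In characteristic zero, every virtually solvable subgroup of $GL_m(F)$ has a subgroup of index at most $J(m)$ that is triangularizable over $\overline F$.

**(F2)** (Burnside, Schur) Over an algebraically closed field, an irreducible subgroup of $GL_m(F)$ spans the matrix algebra $M_m(F)$. Over any field, a finitely generated linear torsion group is finite.

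**(F3)** If $\mu$ is supported on an amenable subgroup, then $\|\lambda(\mu)\|=1$. If all stabilizers in $\Omega$ are amenable, then every $\mu$ has norm at most $\|\lambda(\mu)\|$ on $\ell^2(\Omega)$.

### 2.2 Motivation

Peaks arise in two obvious ways. If $\mathbf y$ consists of $q$ disjoint copies of $\mathbf x$ in unrelated poses, there are $q$ peaks of height $q^{-1/2}$. If $\mathbf x=\mathbf y$ is a regular polygon or a long arithmetic progression, there are arbitrarily many high peaks, but they lie in an abelian subgroup. The best one can hope for is therefore a polynomial number of solvable cosets.

Every $\mu$ supported on $P_\alpha(\mathbf x,\mathbf y)$ satisfies $\langle\mathbf y|\mu\mathbf x\rangle\ge\alpha$. So we have to show that a measure with a large norm is concentrated on such a coset.

### 2.3 The One Percent Theorem

**Theorem 2.1** *For every $d$ there is a constant $C=C(d)$ such that, for every field $F$, every group $\mathcal G\le GL_d(F)$ and every probability measure $\mu$ on $\mathcal G$,*
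$$\beta(\mu)\ \le\ \|\lambda(\mu)\|\ \le\ 2\,\beta(\mu)^{1/C}.$$

The left inequality follows by restricting $\mu$ to a coset and applying (F3). The right inequality is proved in Section 4. A power is unavoidable there: the uniform measure on $q\ge2$ free generators has $\beta(\mu)=2/q$ and norm at least $q^{-1/2}$.

## 3. Heights and Clusters

In this section $m\ge2$ is fixed and all constants depend only on $m$. The field $F$ is either a number field or a finitely generated field of positive characteristic.

### 3.1 Base Points

The field $F$ has a family of absolute values $|\cdot|_v$ with weights $n_v>0$ satisfying the product formula $\sum_vn_v\log|c|_v=0$ for $c\ne0$ (Bombieri and Gubler, 2006, Chapter 1). For a number field we take all places, with $n_v=[F_v:\mathbb Q_v]/[F:\mathbb Q]$. The archimedean weights then sum to one. In positive characteristic we take the prime divisors of a normal projective model. These valuations are discrete, and an element with $|c|_v\le1$ for all $v$ is algebraic over the prime field.

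For archimedean $v$ consider Hermitian norms on $\mathbb C^m$, and otherwise ultrametric norms on $F_v^m$. A basis $(e_i)$ is *orthogonal* for a norm $a$ if $a(\sum c_ie_i)$ is the Euclidean length, respectively the maximum, of the numbers $|c_i|_v\,a(e_i)$. Let $\mathcal B_v$ be the set of norms of volume one, meaning that $\prod a(e_i)=|\det(e_1,\dots,e_m)|_v$ for an orthogonal basis.

Any $a,b\in\mathcal B_v$ have a common orthogonal basis, which we order so that
$$b(e_i)=e^{\ell_i}a(e_i),\qquad \ell_1\ge\dots\ge\ell_m,\qquad \textstyle\sum\ell_i=0. \tag{1}$$
The metric $\operatorname{dist}_v(a,b)=(\sum\ell_i^2)^{1/2}$ makes $\mathcal B_v$ a complete CAT(0) space. It is the symmetric space or the building of $SL_m$ (Bridson and Haefliger, 1999; Parreau, 2000). We have
$$\ell_m\ge-(m-1)\ell_1,\qquad \operatorname{dist}_v(a,b)\le m\ell_1, \tag{2}$$
where the second bound follows by summing $(\ell_1-\ell_i)(\ell_i-\ell_m)\ge0$ over $i$.

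A *base point* is a family $o=(o_v)$ with $o_v\in\mathcal B_v$ equal to the standard norm for all but finitely many $v$. Put
$$\operatorname{dist}(o,o')=\sum_vn_v\operatorname{dist}_v(o_v,o'_v),\qquad h_o(z)=\sum_vn_v\log o_v(z).$$
By the product formula, the height $h_o$ is a function on the projective space $\mathbb P^{m-1}(F)$. The group $PSL_m(F)$ acts isometrically on base points by $(go)_v(z)=o_v(g^{-1}z)$, and
$$h_{go}(gz)=h_o(z),\qquad |h_o(z)-h_{o'}(z)|\le\operatorname{dist}(o,o').$$

Let $\Gamma$ be a group with a homomorphism to $PSL_m(F)$. Through this homomorphism we treat elements of $\Gamma$ as matrices of determinant one. The choice of lifts will not matter. A *hyperplane* is the set of elements on which a given non-zero linear form on $M_m(F)$ vanishes.

**Definition 3.1** *A set or tuple $S$ in $\Gamma$ is an $r$-cluster from $p$ to $o$ if $\operatorname{dist}(sp,o)\le r$ for all $s\in S$. Its radius $\operatorname{rad}(S)$ is the infimum of such $r$ over all base points $p,o$.*

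Clearly $\operatorname{rad}(S^{-1})=\operatorname{rad}(S)$. The elements of an $r$-cluster satisfy
$$|h_o(sz)-h_p(z)|\le r\quad\text{for all }z. \tag{3}$$

### 3.2 Generic Tuples

Put $N=J(m)m^2+2m^3$. A *generic tuple* is an $N$-tuple in which any $m^2$ entries are linearly independent matrices.

**Lemma 3.2**

*a) Let a probability measure give mass at most $\delta$ to every hyperplane. Then a set containing no generic tuple has mass at most $N^{m^2}\delta$, and $N$ independent samples fail to be generic with probability at most $N^{m^2+1}\delta$.*

*b) There is $\varepsilon_0>0$ such that over a number field every generic tuple has radius at least $\varepsilon_0$.*

**Proof** For a), build a tuple one entry at a time. The next entry must avoid the spans of at most $m^2-1$ earlier entries, and these spans are covered by $N^{m^2}$ hyperplanes. Both claims follow.

For b), let the generic tuple $S$ be an $r$-cluster from $p$ to $o$, with first entry $s_1$. The tuple $T=Ss_1^{-1}$ is generic, and its entries move $o$ by at most $2r$. Hence
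$$D_v=\max_{t\in T}\operatorname{dist}_v(to_v,o_v)\quad\text{satisfies}\quad\sum_vn_vD_v\le2Nr. \tag{4}$$
The group generated by $T$ is not virtually solvable. Otherwise (F1) would put $m^2$ entries into one coset of a triangularizable group, where they would be linearly dependent.

The height gap theorem (Breuillard, 2011; see also Chen et al., 2021) gives $\varepsilon_m>0$ with the following property. If a finite symmetric set $W\subset GL_m(F)$ generates a group that is not virtually solvable, then
$$\lim_{k\to\infty}\frac1k\sum_vn_v\log^+\max_{w\in W^k}\|w\|_v\ \ge\ \varepsilon_m,$$
where $\|\cdot\|_v$ is the standard operator norm. Take $W=T\cup T^{-1}$ and let $o^*$ be the standard base point. For $w\in W^k$ we have $\log\|w\|_v\le kD_v+2\operatorname{dist}_v(o_v,o_v^*)$. Thus $2Nr\ge\varepsilon_m$. ■

The next lemma says that no point $z$ can be in special position for all members of a generic cluster at once.

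**Lemma 3.3** *There is $C_1>0$ such that, for every generic $r$-cluster $S$ from $p$ to $o$, every base point $o'$ and every $z$,*
$$\frac1N\sum_{s\in S}h_{o'}(sz)\ \ge\ h_p(z)+\frac{\operatorname{dist}(o,o')}{2m}-C_1r.$$

**Proof** Take $T$ and $D_v$ as in (4), and let the vector $u$ represent $s_1z$. Fix $v$ and put $a=o_v$, $b=o'_v$. Write vectors and matrices in the basis of (1), and put $a_i=a(e_i)$. Every $t\in T$ changes $a$-lengths by a factor between $e^{-D_v}$ and $e^{D_v}$. In particular $|t_{ij}|_v\le e^{D_v}a_j/a_i$.

For a set $I$ of $m^2$ entries of $T$, form the $m^2\times m^2$ array whose rows list the matrix entries of the $t\in I$. Its determinant $\Delta_I$ is a non-zero element of $F$. It does not depend on the basis, since conjugation has determinant one on $M_m$. Let $c_v=\sqrt m\,(m^2)!$ for archimedean $v$ and $c_v=1$ otherwise, and put
$$E_{I,v}=\log c_v+m^2D_v-\log|\Delta_I|_v,\qquad E_v=\sum_IE_{I,v}.$$
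Since $\prod_{i,j}a_j/a_i=1$, the Leibniz formula shows that $E_{I,v}\ge0$.

Choose $j$ with $|u_j|_va_j$ maximal. Replacing column $(1,j)$ of the array by the first coordinates $(tu)_1$ multiplies the determinant by $u_j$. The Leibniz formula for the new array gives
$$\max_{t\in I}|(tu)_1|_v\,a_1\ \ge\ e^{-E_{I,v}}a(u).$$
This holds for every $I$. So all but fewer than $m^2$ entries $t$ of $T$ satisfy
$$\log b(tu)\ \ge\ \log a(u)+\ell_1-E_v.$$
The exceptions form a fraction at most $1/(2m)$ of $T$. By (2) they still satisfy $\log b(tu)\ge\log a(u)-(m-1)\ell_1-D_v$. Therefore
$$\frac1N\sum_{t\in T}\log b(tu)\ \ge\ \log a(u)+\frac{\ell_1}2-E_v-D_v.$$

Now multiply by $n_v$ and sum over $v$. The first two terms give at least $h_p(z)-r+\operatorname{dist}(o,o')/(2m)$, by (2) and (3). The product formula removes the terms $\log|\Delta_I|_v$, and (4) bounds the terms $D_v$. There remains a fixed multiple of $\sum_vn_v\log c_v$. This vanishes in positive characteristic. Over a number field it is a constant, which is absorbed because $r\ge\varepsilon_0$. ■

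Put $C_2=2m(C_1+1)$ and $C_3=2C_2+3$. As a first consequence, a generic cluster almost determines its base points.

**Lemma 3.4** *Let $S$ be a generic $r$-cluster from $p$ to $o$. If $\operatorname{rad}(S\cup\{g\})<r$, then $\operatorname{dist}(gp,o)\le C_3r$.*

**Proof** Let $S\cup\{g\}$ be an $r$-cluster from $p'$ to $o'$. By (3) and Lemma 3.3,
$$h_{p'}(z)+r\ \ge\ h_p(z)+\frac{\operatorname{dist}(o,o')}{2m}-C_1r.$$
Adding the same inequality with primed and unprimed points exchanged gives $\operatorname{dist}(o,o')\le C_2r$. Hence $\operatorname{dist}(p,p')\le(C_2+2)r$, and the triangle inequality proves the claim. ■

### 3.3 Distant Clusters Are Uncorrelated

The following estimate is modeled on the ping-pong lemma with overlaps of Becker and Breuillard (2025). A comparison of heights takes the place of their attracting and repelling neighborhoods.

**Proposition 3.5** *Let $\Gamma$ act freely on $\Omega$ and let $\mathbf x$ be a pattern. For $i=0,1$ let $\sigma_i$ be a probability measure that is supported on an $r$-cluster from $p_i$ to $o_i$ and gives mass at most $\delta$ to every hyperplane. If $w\in\Gamma$ satisfies $\operatorname{dist}(wo_0,o_1)>C_2r$, then*
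$$\langle\sigma_1\mathbf x|w\sigma_0\mathbf x\rangle\le2\,(N^{m^2}\delta)^{1/2}.$$

**Proof** The action is free, so there is an equivariant map $\Omega\to\mathbb P^{m-1}(F)$. We use it to evaluate heights on $\Omega$. Define
$$B_0(\omega)=\{s\in\operatorname{supp}\sigma_0:\ h_{o_1}(ws\omega)\le h_{p_0}(\omega)+r\},$$
$$B_1(\omega)=\{s\in\operatorname{supp}\sigma_1:\ h_{o_0}(w^{-1}s\omega)\le h_{p_1}(\omega)+r\}.$$
By Lemma 3.3, with $o'=w^{-1}o_1$ and $o'=wo_0$ respectively, these sets contain no generic tuple. Hence $\sigma_i(B_i(\omega))\le N^{m^2}\delta$ for every $\omega$.

The inner product is the sum of $\sigma_0(s_0)\sigma_1(s_1)\mathbf x(\omega_0)\mathbf x(\omega_1)$ over all solutions of $ws_0\omega_0=s_1\omega_1$. Consider a non-zero term. If $s_0\notin B_0(\omega_0)$, then (3) gives $h_{p_1}(\omega_1)>h_{p_0}(\omega_0)$. If $s_1\notin B_1(\omega_1)$, it gives the opposite strict inequality. So $s_i\in B_i(\omega_i)$ for at least one $i$.

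For fixed $s_0,s_1$ the correspondence $\omega_0\leftrightarrow\omega_1$ is a bijection. By Cauchy–Schwarz, the terms with $s_i\in B_i(\omega_i)$ therefore contribute at most
$$\Big(\sum_\omega\mathbf x(\omega)^2\sigma_i(B_i(\omega))\Big)^{1/2}\le(N^{m^2}\delta)^{1/2}.$$
Adding the two contributions finishes the proof. ■

### 3.4 Random Words Travel Far

We first show that a product of $L$ tuples spreads out by a factor of order $\sqrt L$. A related growth estimate for powers of one set appears in Breuillard (2011).

**Lemma 3.6** *Let $S_1,\dots,S_L$ be $n$-tuples in $\Gamma$, and let $s_i$ be independent uniformly chosen entries of the $S_i$. For all base points $p,o$,*
$$\mathbb E\operatorname{dist}(s_L\cdots s_1p,o)\ \ge\ \frac1{8n\sqrt L}\sum_{i=1}^L\operatorname{rad}(S_i).$$

**Proof** Fix $v$. A finitely supported random point $Y$ of $\mathcal B_v$ has a barycenter $b$, which satisfies for all $q$
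$$\mathbb E\operatorname{dist}_v(Y,q)\ge\operatorname{dist}_v(b,q),\qquad \mathbb E\operatorname{dist}_v(Y,q)^2\ge\operatorname{dist}_v(b,q)^2+\mathbb E\operatorname{dist}_v(Y,b)^2$$
(Sturm, 2003). Let $b_0=p_v$, and let $b_i$ be the barycenter of $s_ib_{i-1}$. Put
$$R_i=\max_{s\in S_i}\operatorname{dist}_v(sb_{i-1},b_i),\qquad R=\Big(\sum_iR_i^2\Big)^{1/2},\qquad X_i=\operatorname{dist}_v(s_L\cdots s_{i+1}b_i,o_v).$$
Conditionally on $s_{i+1},\dots,s_L$ we have
$$\mathbb EX_{i-1}\ge X_i,\qquad \mathbb EX_{i-1}^2\ge X_i^2+R_i^2/n,\qquad X_{i-1}\le X_i+R.$$

We claim that $\mathbb EX_0\ge R/(8n)$. We may assume $R>0$ and $\mathbb EX_0\le R/2$. Then $\mathbb EX_i\le R/2$, so $\Pr(X_i\le R)\ge1/2$ for every $i$.

Let $\psi(t)=t^2$ for $0\le t\le2R$ and $\psi(t)=4Rt-4R^2$ for larger $t$. This function is convex and increasing, so the conditional mean of $\psi(X_{i-1})$ is always at least $\psi(X_i)$. When $X_i\le R$ it is at least $\psi(X_i)+R_i^2/n$. Summing over $i$ gives
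$$4R\,\mathbb EX_0\ \ge\ \mathbb E\psi(X_0)\ \ge\ R^2/(2n),$$
which proves the claim.

Finally use $R\ge L^{-1/2}\sum_iR_i$ and sum over $v$. As $v$ varies, the $b_i$ form base points, so $\sum_vn_vR_i\ge\operatorname{rad}(S_i)$. ■

Counting complete partite subgraphs, as in Erdős (1964), turns this average into a polynomial tail bound.

**Proposition 3.7** *There are an even integer $L$ and constants $c,C_4>0$ with the following property. Let $r>0$, and let $\tau$ be a finitely supported probability measure that gives mass at most $\delta$ to every hyperplane and to every set of radius less than $r$. Let $w=g_1g_2^{-1}\cdots g_{L-1}g_L^{-1}$ with independent $g_i\sim\tau$. Then for all base points $p,o$,*
$$\Pr\big(\operatorname{dist}(wp,o)\le2C_2r\big)\le C_4\delta^c.$$

**Proof** Put $n=N+1$ and $t=r/(2C_3)$. We first show that $n$ independent samples from $\tau$ have radius less than $t$ with probability at most $(N^{m^2+1}+1)\delta$. By Lemma 3.2 it suffices to condition on the first $N$ samples being a given generic tuple of radius less than $t$. This tuple is a $t$-cluster from some $p'$ to some $o'$. By Lemma 3.4, the last sample must then lie in $\{g:\operatorname{dist}(gp',o')\le r/2\}$, a set of mass at most $\delta$.

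Choose an even $L$ with $\sqrt L>32nC_2C_3$. Let $Z$ be the set of $(g_1,\dots,g_L)$ with $\operatorname{dist}(wp,o)\le2C_2r$. Draw independent $n$-tuples $S_1,\dots,S_L$ from $\tau$. Applying Jensen's inequality in one coordinate after another gives
$$\Pr(S_1\times\dots\times S_L\subset Z)\ \ge\ \Pr(Z)^{n^L}.$$
If all $S_i$ have radius at least $t$, then by Lemma 3.6 the mean of $\operatorname{dist}(wp,o)$ over this box is at least $t\sqrt L/(8n)>2C_2r$. Such a box is not contained in $Z$. Hence
$$\Pr(Z)^{n^L}\le L\,(N^{m^2+1}+1)\,\delta,$$
and we take $c=n^{-L}$. ■

## 4. Irreducible and General Groups

Proposition 3.5 needs measures that are tight at some scale $r$. Proposition 3.7 needs a measure that is loose at the same scale. We now find both inside one peak set.

### 4.1 The Irreducible Case

**Theorem 4.1** *For every $m\ge2$ there is $C_0$ with the following property. Let $F$ be algebraically closed, let $\Gamma$ act freely on $\Omega$, and let $\pi:\Gamma\to PGL_m(F)$ be a homomorphism. Let $\mu$ be a finitely supported probability measure on $P_\alpha(\mathbf x,\mathbf y)$ that gives mass at most $(\alpha/2)^{C_0}$ to every hyperplane. Then $F$ has positive characteristic, and there is a set $R\subset\operatorname{supp}\mu$ with $\mu(R)\ge(\alpha/2)^{C_0}$ such that $\pi(R^{-1}R)$ generates a finite group.*

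**Proof** *The field.* We may assume that $\operatorname{supp}\mu$ generates $\Gamma$. Lift the images of its elements to $SL_m(F)$. In positive characteristic, replace $F$ by the field generated by the entries of the lifts.

In characteristic zero, write the lifts as the rows of an array with $m^2$ columns. Consider the $\mathbb Q$-algebra generated by its entries and the inverses of all its non-zero minors. By the Nullstellensatz this algebra has a homomorphism to a number field. The homomorphism preserves the rank of every set of lifts, and hence the bound on hyperplanes. We compose $\pi$ with it. In both cases we are now in the setting of Section 3.

*The parameters.* Put $Q=\lceil2/\alpha^2\rceil$. Let $\delta<N^{-m^2}$ be the largest reciprocal of an integer for which
$$C_4\delta^c+2(N^{m^2}\delta)^{1/2}<(\alpha^2/2)^L. \tag{5}$$
For a suitable $C_0$ we have $\delta^2/Q\ge(\alpha/2)^{C_0}$ for all $\alpha$. So every hyperplane has mass at most $\delta^2/Q$.

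*Sorting by radius.* We cut $\mu$ into $Q/\delta$ *pieces* of mass $\delta/Q$. At step $k$, consider the subsets of $\operatorname{supp}\mu$ on which the remaining measure has mass at least $\delta/Q$. Choose one of least radius $r_k$, and remove from it a submeasure of mass exactly $\delta/Q$. Then $r_1\le r_2\le\cdots$.

Suppose that $r_1>0$. Group the pieces into $Q$ consecutive *layers* of $1/\delta$ pieces each. Normalize all pieces and layers to probability measures, and call the layers $\mu_1,\dots,\mu_Q$. Each piece and each layer gives mass at most $\delta$ to every hyperplane.

The vectors $\mu_i\mathbf x$ have length at most one, and inner product at least $\alpha$ with $\mathbf y$. Hence
$$\sum_{i\ne j}\langle\mu_i\mathbf x|\mu_j\mathbf x\rangle\ge Q^2\alpha^2-Q\ge Q^2\alpha^2/2,$$
so there are $i<j$ with $\langle\mu_i\mathbf x|\mu_j\mathbf x\rangle\ge\alpha^2/2$. Let $r=r_k$, where $k$ is the first piece of layer $j$. The sorting gives two properties:

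- every piece $\sigma$ of layer $i$ is supported on a $2r$-cluster, from some $p_\sigma$ to some $o_\sigma$;
- every set of radius less than $r$ has $\mu_j$-mass at most $\delta$.

*Two estimates for one correlation.* Put $\mathbf u=\mu_i\mathbf x$. Let $A$ be the operator of $\mu_j$ on $\ell^2(\Omega)$, and let $w$ be the random word of Proposition 3.7 for $\tau=\mu_j$. We have $\|\mathbf u\|\le1$ and $\|A^*\mathbf u\|\ge\langle\mathbf u|A\mathbf x\rangle\ge\alpha^2/2$. The spectral theorem and Jensen's inequality give
$$\mathbb E\langle\mathbf u|w\mathbf u\rangle=\langle\mathbf u|(AA^*)^{L/2}\mathbf u\rangle\ge(\alpha^2/2)^L.$$

On the other hand, the left side is the average of $\mathbb E\langle\sigma'\mathbf x|w\sigma\mathbf x\rangle$ over all pairs of pieces $\sigma,\sigma'$ of layer $i$. Fix such a pair. By Proposition 3.7, the event $\operatorname{dist}(wo_\sigma,o_{\sigma'})\le2C_2r$ has probability at most $C_4\delta^c$. On this event the inner product is at most one. Outside it, the inner product is at most $2(N^{m^2}\delta)^{1/2}$ by Proposition 3.5. This contradicts (5).

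*Radius zero.* Thus $r_1=0$, and some $R\subset\operatorname{supp}\mu$ has radius zero and mass at least $\delta/Q$. Since $\delta<N^{-m^2}$, Lemma 3.2 a) shows that $R$ contains a generic tuple. By Lemma 3.2 b) the characteristic is positive.

Let $g$ lie in the group generated by $R^{-1}R$. Then $\inf_p\operatorname{dist}(gp,p)=0$. Every coefficient $\chi$ of its characteristic polynomial satisfies $\log^+|\chi|_v\le m\operatorname{dist}_v(gp_v,p_v)$ for all $p$. So $|\chi|_v\le1$ for all $v$, and $\chi$ is algebraic over the prime field. The eigenvalues of $g$ are therefore roots of unity. Unipotent matrices have finite order in positive characteristic, so $\pi(g)$ has finite order. By (F2), $\pi(R^{-1}R)$ generates a finite group. ■

### 4.2 The General Case

**Proof of Theorem 2.1** We may assume that $d\ge2$ and that $F$ is algebraically closed. Put $\alpha=\|\lambda(\mu)\|/2\in(0,1/2]$. Choose patterns in $\ell^2(\mathcal G)$ with $\langle\mathbf y|\mu\mathbf x\rangle>3\alpha/2$. Some finite subset of $P_\alpha(\mathbf x,\mathbf y)$ has mass at least $\alpha/2$, and we condition $\mu$ on it.

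Let $C_0$ be valid in Theorem 4.1 for all $2\le m\le d$, and put
$$n=d^2,\qquad \alpha'=\alpha^{2n}/2,\qquad \gamma=\frac{\alpha'(\alpha'/2)^{C_0}}{2n}.$$

*Removing linear concentration.* Let $S=\operatorname{supp}\mu$, and let $U$ and $U^-$ be the spans of $S$ and $S^{-1}$ in $M_d(F)$. Suppose that, with probability more than $\gamma^d$, a sample $g$ lies in a given proper subspace of $U$, or $g^{-1}$ lies in a given proper subspace of $U^-$. Then we condition on that event, which lowers $\dim U+\dim U^-$. After at most $2d^2$ steps no such subspace remains. We keep the names $\mu,S,U,U^-$. The support still lies in $P_\alpha(\mathbf x,\mathbf y)$.

Let $\Gamma$ be the group generated by $S^{-1}S$. The spans of $(S^{-1}S)^k$ increase with $k$ until they stabilize, so $(S^{-1}S)^n$ spans the same algebra as $\Gamma$. Consider a composition factor $\pi$ of the $\Gamma$-module $F^d$, of dimension $m\ge2$. By (F2) it maps this algebra onto $M_m(F)$.

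*Claim.* Every $S'\subset S$ with $\mu(S')\ge\gamma^{d-1}$ has a subset $S''$ with $\mu(S'')\ge\gamma\mu(S')$ such that $\pi(S''^{-1}S'')$ generates a finite group modulo scalars.

To prove this, draw $g_1,\dots,g_{2n}$ independently from $\mu$ conditioned on $S'$, and put $w=g_1^{-1}g_2\cdots g_{2n-1}^{-1}g_{2n}$. Let $\xi$ be a non-zero linear form on $M_m(F)$. Then $\xi(\pi(w))$ is the value of a non-zero multilinear form on $(U^-\times U)^n$. Substitute its arguments one at a time. At each step, the values that make the remaining form identically zero form a proper subspace, which has probability at most $\gamma$. Hence
$$\Pr\big(\xi(\pi(w))=0\big)\le2n\gamma.$$

If $A$ is the operator of the conditioned measure, then $\mathbb E\langle\mathbf x|w\mathbf x\rangle=\langle\mathbf x|(A^*A)^n\mathbf x\rangle\ge\alpha^{2n}$. So $w\in P_{\alpha'}(\mathbf x,\mathbf x)$ with probability at least $\alpha'$. Conditionally on this event, the law of $w$ gives every hyperplane mass at most $2n\gamma/\alpha'=(\alpha'/2)^{C_0}$.

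Theorem 4.1 now gives a set $R$ with $\Pr(w\in R)\ge\alpha'(\alpha'/2)^{C_0}\ge\gamma$ such that $\pi(R^{-1}R)$ generates a finite group modulo scalars. (In characteristic zero it shows that no such factor $\pi$ exists.) Fix $g_1,\dots,g_{2n-1}$ so that the conditional probability of $w\in R$ is at least $\gamma$. Let $S''$ be the set of $g_{2n}\in S'$ for which $w\in R$. Then $S''^{-1}S''\subset R^{-1}R$, and the claim follows.

*Conclusion.* There are at most $d/2$ composition factors of dimension at least two. Applying the claim to each in turn gives a set $S^*$ with $\mu(S^*)\ge\gamma^d$. Let $H$ be the group generated by $(S^*)^{-1}S^*$. A subgroup of finite index in $H$ acts by scalars on all these factors, and hence is triangularizable. So $H$ is virtually solvable, and $S^*$ lies in one coset of $H$. Undoing the conditionings, the original measure satisfies
$$\beta(\mu)\ \ge\ \frac\alpha2\,\gamma^{2d^3+d}\ \ge\ \alpha^{C}$$
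for some $C=C(d)$, since $\alpha\le1/2$. ■

## 5. Applications

Throughout, $\mathcal G\le GL_d(F)$ acts on $\Omega$ with amenable stabilizers, and $C$ is the constant of Theorem 2.1. Features that carry a local frame are an example, since their stabilizers are trivial.

### 5.1 Pose Ambiguity and Polynomial Kernels

**Corollary 5.1** *In characteristic zero, every peak set $P_\alpha(\mathbf x,\mathbf y)$ is covered by at most $(2/\alpha)^{C'}$ cosets of subgroups that are triangularizable over $\overline F$. The constant $C'$ depends only on $d$.*

**Proof** Let $\mathfrak b$ be the upper triangular matrices. Call a subspace of $M_d(\overline F)$ *flat* if it lies in $a\mathfrak bb$ for some invertible $a,b$. The elements of $\mathcal G$ in a flat subspace lie in one coset of a triangularizable subgroup. Conversely, every such coset lies in a flat subspace.

Choose $g_1,g_2,\dots$ in the peak set for as long as possible, each outside all flat subspaces spanned by earlier ones. The chosen elements in any flat subspace are linearly independent. By (F1), a virtually solvable coset contains at most $J(d)d^2$ of them. Theorem 2.1 and (F3), applied to the uniform measure on $g_1,\dots,g_k$, give $k\le J(d)d^2(2/\alpha)^C$. When the process stops, the peak set is covered by the at most $(k+1)^{d^2}$ flat subspaces spanned by chosen elements. ■

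For the base kernel $\langle\cdot|\cdot\rangle^n$, the group integration kernel is $\sum_g\langle\mathbf y|g\mathbf x\rangle^n\rho_g$. This sum can diverge along an infinite abelian subgroup. Over any set of poses that is thin in the solvable cosets, one fixed degree makes it converge for all patterns.

**Corollary 5.2** *Let $T\subset\mathcal G$ meet every virtually solvable coset in at most $q$ elements. Then $|T\cap P_\alpha(\mathbf x,\mathbf y)|\le q(2/\alpha)^C$, and for $n\ge2C$,*
$$\sum_{g\in T}\langle\mathbf y|g\mathbf x\rangle^n\le2^{C+1}q.$$

**Proof** The first bound follows from Theorem 2.1 and (F3) for uniform measures on finite subsets of $T\cap P_\alpha$. The sum equals $\int_0^1n\alpha^{n-1}|T\cap P_\alpha|\,d\alpha$, which is at most $2^Cqn/(n-C)$. ■

### 5.2 Object Detection in Three Dimensions

Call a set $\{R\in SO(3):Ru=u'\}$, with unit vectors $u,u'$, an *axis hypothesis*.

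**Corollary 5.3** *There is an absolute constant $C''$ with the following property. Let $X,Y\subset\mathbb R^3$ have at most $n$ points each, and let $2/n\le\alpha\le1$. The rotation parts of all $g\in SE(3)$ with $|gX\cap Y|\ge\alpha n$ are covered by $(2/\alpha)^{C''}$ axis hypotheses.*

**Proof** Let $SE(3)\le GL_4(\mathbb R)$ act on ordered pairs of distinct points. The stabilizers are abelian. Let $\mathbf x,\mathbf y$ be the normalized indicator functions of the pairs from $X$ and from $Y$. Every $g$ in question has correlation at least $\alpha n(\alpha n-1)/n^2\ge\alpha^2/2$, so Corollary 5.1 applies.

The rotation parts of a triangularizable subgroup are triangularizable and unitary, so they commute. A commutative subgroup of $SO(3)$ fixes a unit vector or has four elements. Hence each coset needs at most four axis hypotheses. ■

Thus at a fixed vote threshold, a three-dimensional Hough detector has a bounded list of candidate axes, however many points the object and the scene contain.

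### 5.3 Growth and Random Products

**Corollary 5.4** *a) If $S\subset GL_d(F)$ is finite and non-empty, and no virtually solvable coset contains more than a fraction $\beta$ of it, then $|SB|\ge\frac14\beta^{-2/C}|B|$ for every finite $B\subset GL_d(F)$.*

*b) Independent random matrices $g_i$ with discrete laws $\mu_i$ satisfy $\Pr(g_1\cdots g_k=g)\le\prod_i2\beta(\mu_i)^{1/C}$ for every $g$.*

**Proof** For a), let $\mu$ be uniform on $S$. Cauchy–Schwarz gives $|B|=\|\mu1_B\|_1\le|SB|^{1/2}\|\lambda(\mu)\|\,|B|^{1/2}$. In b), the probability is a matrix entry of $\lambda(\mu_1)\cdots\lambda(\mu_k)$. ■

Part a) puts no restriction on the size of $B$. In part b), each factor gains a power of its concentration. The Littlewood–Offord inequality of Becker and Breuillard (2025, Theorem 1.4) gains at most a constant per factor, though it is the stronger bound when $\beta(\mu_i)$ is near one.

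## 6. Conclusion and Outlook

For patterns made of discrete features, solvable cosets account for all but a polynomial amount of pose ambiguity. The underlying theorem determines the norm of every probability measure on a linear group, up to a power and a factor two.

Two limitations remain. First, the exponent $C(d)$ can be computed from the height gap and from $J(d)$, but it is very large, mainly because of Proposition 3.7. Its true size is open. Second, our features match only when they coincide exactly. For smoothed patterns on a Lie group every peak has a neighborhood of further peaks, so a corresponding theorem would have to cover the peak set by neighborhoods of cosets. We do not prove such a version here.
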